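# One Prime at a Time: A Complexity Dichotomy for In-Distribution Explanations under Finite-State Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of explaining a model depends on the out-of-distribution (OOD) detector that decides which counterfactual inputs count. Amir, Bassan and Katz showed that an expressive detector can make an interpretable model hard to explain. This leaves open which detectors preserve interpretability. We answer this question for free binary decision diagrams (FBDDs) and all *finite-state* detector architectures, where a fixed number of detectors may be combined. The architectures range from simple counters to ones that express every polynomial-size Boolean formula. We give a decidable condition on the transition monoid, called *$p$-tameness*, and prove that (i) if all architectures in use are $p$-tame for one prime $p$, then minimum contrastive reasons and subset-minimal sufficient reasons are computable in polynomial time; and (ii) in every other case, two single-pass detectors make even checking a sufficient reason superpolynomially hard, assuming the Exponential Time Hypothesis. The maximal self-aligned families of this kind that preserve interpretability are therefore indexed by the primes. The algorithm does not compile the classifier and the detector into one model, and it works even where counting in-distribution counterfactuals is #P-hard.

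## 1 Introduction

Barceló et al. [4] proposed measuring the interpretability of a model by the complexity of computing its explanations. Decision diagrams do well by this measure. For example, the smallest change that flips a prediction can be found in polynomial time.

That change may produce an input that never occurs. Amir, Bassan and Katz [3] therefore studied *aligned* explanations, which consider only inputs accepted by an OOD detector. They proved that, under mild conditions, the aligned problem is at least as hard as explaining either the classifier or the detector. They also called a class *self-aligned* if a classifier and a detector from it can be merged within the class, and showed that closure under conjunction and implication suffices. These results do not tell us which easily explained detectors can be attached to an easily explained classifier.

**The Detector Component.** We settle this for FBDD classifiers and detectors with finite memory. Such a detector scans the features and updates a state. Its architecture is the monoid of available state updates, and its parameters specify the update triggered by each feature value. By Barrington's theorem [5], five states suffice for every polynomial-size formula when features may be reread. The monoid is thus a fine measure of the detector's expressiveness. Following the notion of self-alignment, we allow Boolean combinations of detectors.

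**A Running Example.** Suppose that the features record events in a log, each an alarm, a reset, or irrelevant. An FBDD classifies the log, reading it in any order. Consider three descriptions of the valid logs:

1. Every two alarms are separated by a reset.
2. The number of alarm episodes, that is, runs of alarms ended by a reset, matches a checksum modulo 8.
3. The same number matches a checksum modulo 6.

Each is a constant-width decision diagram, so each is easy to explain alone. With detectors of the first kind, finding an in-distribution counterfactual is NP-complete. With any fixed number of the second kind, a closest one can be found in polynomial time. With two of the third kind, no polynomial-time algorithm exists unless the Exponential Time Hypothesis fails.

**Paper Structure.** Sec. 2 fixes notation, and Sec. 3 defines the detectors and the tameness condition. Sec. 4 presents the dichotomy, and Sec. 5 draws its consequences for self-alignment. Secs. 6–8 cover related work, conclusions and limitations. The main text sketches the arguments, and the appendix proves them in full.

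## 2 Preliminaries

### Domain

Inputs lie in $\{0,1\}^n$. We explain the prediction of a Boolean classifier $f$ at an input $\mathbf x$. A context indicator $\pi:\{0,1\}^n\to\{0,1\}$ marks the in-distribution inputs. An *aligned counterfactual* is an input $\mathbf y$ with $\pi(\mathbf y)=1$ and $f(\mathbf y)\ne f(\mathbf x)$. A feature set $S$ is a *sufficient reason* if no aligned counterfactual agrees with $\mathbf x$ on $S$.

### Complexity Assumption

The Exponential Time Hypothesis (ETH) implies that 3-colorability of graphs with $m$ edges cannot be decided in time $2^{o(m)}$ [19]. We use no other unproved assumption. Throughout, $N$ denotes the total size of a query.

### Explainability Queries

Each query receives $f$, $\pi$ and $\mathbf x$.

> **MCR (Minimum Change Required).** Given $k$, is there an aligned counterfactual within Hamming distance $k$ of $\mathbf x$?

> **CSR (Check Sufficient Reason).** Given $S$, is $S$ a sufficient reason?

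> **MSR (Minimum Sufficient Reason).** Given $k$, is there a sufficient reason of size at most $k$?

### Models

An FBDD is a binary decision diagram that tests each feature at most once on every path. It is an OBDD if all paths follow one feature order. For FBDDs without a detector, MCR and CSR are in PTIME and MSR is NP-complete [4].

## 3 Finite-State Context Indicators

### Monitors and Detectors

**Definition 1.** A *monitor* $h$ over a finite monoid $M$ is a list of instructions $(i_j,m_j^0,m_j^1)$ with $m_j^0,m_j^1\in M$. On input $\mathbf y$, instruction $j$ emits the *letter* $m_j^{y_{i_j}}$, and $h(\mathbf y)$ is the product of the emitted letters. The monitor is *single-pass* if it reads the features $1,\dots,n$ once each, in that order. A *detector of type* $(M_1,\dots,M_c)$ is a function
$$\pi(\mathbf y)=\big[(h_1(\mathbf y),\dots,h_c(\mathbf y))\in F\big],$$
where $h_i$ is a monitor over $M_i$ and $F\subseteq M_1\times\dots\times M_c$.

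The type is fixed. The monitors and $F$ are part of the input.

### Tame Architectures

For an idempotent $e\in M$, the set $eMe$ is a monoid with identity $e$. Let $G_e$ be its group of units, and put
$$\theta_e(a)=eae,\qquad S_e=\{a\in M:\theta_e(a)\in G_e\}.$$
Informally, $S_e$ contains the updates that are reversible when performed between two copies of $e$.

When $S_e$ is a submonoid, let $N_e$ be the least normal subgroup of $G_e$ such that $G_e/N_e$ is nilpotent and $\theta_e$ induces a homomorphism $S_e\to G_e/N_e$. It exists because the normal subgroups with these two properties are closed under intersection. Given a prime $p$, let $O_e$ be the largest normal subgroup of $G_e$ of order prime to $p$.

**Definition 2.** $M$ is *$p$-tame* if the following hold for all idempotents $e,e'$.

- **(T1)** For all $a,b\in M$, we have $ab\in S_e$ if and only if $a\in S_e$ and $b\in S_e$.
- **(T2)** $N_e$ is a $p$-group, possibly trivial.
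- **(T3)** If $\gamma$ lies in the commutator subgroup of $G_{e'}$ and has order prime to $p$, then $\theta_e(u\gamma v)\equiv\theta_e(ue'v)\pmod{O_e}$ for all $u,v\in M$ with $ue'v\in S_e$.

Each of $\gamma$ and $e'$ is a factor of the other. Hence, under (T1), $u\gamma v\in S_e$ exactly when $ue'v\in S_e$.

Condition (T1) describes the classical variety **DS**, and excludes rules like the first one in our example. Condition (T2) permits modular counting of arbitrarily long patterns in only one characteristic. Condition (T3) prevents that counting from being applied to quadratic checksums in another characteristic. All three can be checked from the multiplication table.

## 4 The Complexity of Aligning with a Finite-State Detector

### A General Dichotomy

**Theorem 1.** *Let $\mathcal M$ be any set of finite monoids, and let the classifiers be FBDDs.*

1. *Suppose that some prime $p$ makes every member of $\mathcal M$ $p$-tame. Then, for every type with entries in $\mathcal M$, MCR and CSR are in PTIME, a subset-minimal sufficient reason is computable in polynomial time, and MSR is NP-complete.*
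2. *Otherwise, there are $M_1,M_2\in\mathcal M$, possibly equal, such that neither MCR nor CSR for type $(M_1,M_2)$ can be solved in time $N^{o(\sqrt{\log N})}$ unless ETH fails. This holds even if $f$ is an OBDD, both monitors are single-pass, and $\pi(\mathbf x)=1$.*

In the first case, all three queries have the same complexity as without a detector. The theorem follows from the next three results.

### The Tractable Side

Fix a finite field $K$ and positive integers $\kappa,b,d$. A *cell* is a set
$$\{\mathbf y:\ T(\mathbf y)\ne0,\quad P_1(\mathbf y)\equiv\dots\equiv P_b(\mathbf y)\equiv0\pmod\kappa\}.$$
Here the $P_j$ are integer polynomials of degree at most $d$, and
$$T(\mathbf y)=\sum_{j=1}^{t}\prod_{i=1}^n\tau_{j,i}(y_i),\qquad \tau_{j,i}:\{0,1\}\to K.$$
These data are listed explicitly, and $t$ is unbounded.

**Theorem 2.** *Given an FBDD $g$, a cell, and integers $c_1,\dots,c_n$, one can find in polynomial time an input that minimizes $\sum_i c_iy_i$ among those in the cell with $g(\mathbf y)=1$, or report that none exists.*

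*Proof sketch.* Linear algebra selects polynomially many subpaths of $g$. Any other subpath can be replaced by a cheaper one while keeping $T\neq0$, but this may break the congruences. Working with a tensor power of $T$, we choose several replacements so that every subset of them keeps $T\ne0$. By Ramsey's theorem, some nonempty subset also preserves the congruences. An optimal path therefore consists of boundedly many selected subpaths.

**Theorem 3.** *Let $M$ be $p$-tame. There are fixed parameters $K,\kappa,b,d$, with $K$ of characteristic $p$, such that for every monitor $h$ over $M$ and every $m\in M$, the set $\{\mathbf y:h(\mathbf y)=m\}$ can be written as a union of cells in polynomial time.*

*Proof sketch.* By (T1), the value of $h$ is determined by boundedly many cut positions and values of the maps $\theta_e$. By (T2), each such value is determined by its classes modulo $N_e$ and modulo $O_e$. The first class is described by congruences of bounded degree. By (T3), the second is computed by triangular matrices in characteristic $p$, which yield $T$.

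### The Intractable Side

**Theorem 4.** *The following hold for OBDD classifiers, single-pass monitors, and $\pi(\mathbf x)=1$.*

1. *If $M$ violates (T1), then MCR is NP-complete and CSR is coNP-complete for type $(M)$.*
2. *Suppose that $M_1,M_2$ satisfy (T1), a prime $p$ divides some $|N_e|$ in $M_1$, and a prime $q\ne p$ divides some $|N_e|$ in $M_2$. Then 3-colorability with $m$ edges reduces to MCR, and to the complement of CSR, for type $(M_1,M_2)$ in time $2^{O(\sqrt m\log m)}$.*
3. *If $M$ satisfies (T1) and (T2) for $p$ but violates (T3), then such a reduction exists for type $(M)$ in time $2^{O(m^{2/3})}$.*

*Proof sketch.* The classifier forces groups of features to encode the same value. In the first case, the monitor tests arbitrarily many equalities. In the second, the monitors count miscolored edges modulo two coprime prime powers of size about $\sqrt m$. In the third, the monitor tests $r$ quadratic conditions at a cost exponential only in $r$. The classifier encodes large blocks of vertices, which keeps $r$ small.

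### Detector-Specific Instantiations

Table 1 lists examples, verified in Appendix E. We write $B_\ell$ for the monoid that counts alarm episodes modulo $\ell\geq2$, and $D_4$ for the dihedral group of order 8.

| Architecture | Status | MCR with two monitors |
|---|---|---|
| Commutative counters, decision lists, nilpotent groups | tame | PTIME |
| $B_\ell$, with $\ell$ a prime power | tame | PTIME |
| $\mathrm{Sym}_3$, $\mathrm{Alt}_4$, $\mathrm{Sym}_3\times D_4$ (each separately) | tame | PTIME |
| Alarms separated by resets | violates (T1) | NP-complete |
| $B_6$, $\mathrm{Sym}_4$, $\mathrm{Sym}_3\times \mathrm{Alt}_4$ | violate (T2) | not in PTIME under ETH |
| $\mathbb F_3^2\rtimes D_4$ | violates (T3) | not in PTIME under ETH |

*Table 1. The complexity of aligned contrastive explanations for FBDDs.*

Counting aligned counterfactuals is #P-hard already for the tame monoid $B_2$ (Appendix E). Unless FP = #P, the tractable side therefore cannot be obtained by compiling $f$ and $\pi$ into a representation that supports model counting.

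## 5 Self-Alignment: The Maximal Families of Detectors

The detectors of all types over a set $\mathcal M$ are closed under $\wedge$ and $\to$, so they form a self-aligned class by [3, Theorem 4]. Call $\mathcal M$ *harmless* if MCR for FBDDs is in PTIME for each of these types. Let $\mathcal T_p$ be the family of all $p$-tame monoids.

**Corollary 1.** *Under ETH, the maximal harmless families are exactly the families $\mathcal T_p$. In particular, there is no largest one.*

*Proof.* By Theorem 1, a family is harmless exactly when it is contained in some $\mathcal T_p$. These families are incomparable, since $B_p\in\mathcal T_q$ only for $q=p$. ∎

We also note a correction to [3, Proposition 3], which states that FBDDs are self-aligned. A single-pass detector is an OBDD, so Theorem 4(1) shows that this would imply P = NP. The underlying hardness of intersecting differently ordered diagrams is classical [14]. The construction in [3] processes paths individually, and it is valid for decision trees.

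## 6 Related Work

Explanations under constraints were studied by Gorji and Rubin [16] and by Cooper and Amgoud [10]. We use the framework of Amir, Bassan and Katz [3]. Positive results for sequential models and distributions include algorithms for Shapley values of weighted automata [20]. Representations with different structures can sometimes be converted to a common one [11, 23], whereas our algorithm needs no such conversion. Amarilli and Paperman [2] prove an algebraic dichotomy for another problem with regular constraints, constrained topological sorting.

The closest technical work concerns satisfiability of one program over a monoid, with no classifier and no objective. That problem is polynomial for nilpotent groups and NP-complete for nonsolvable ones [15], and its aperiodic case is classified [7]. Idziak, Kawałek, Krzaczkowski and Weiß [18] show that its randomized polynomial-time cases among groups are the extensions of a $p$-group by a nilpotent group. Their classification assumes randomized ETH and the Constant Degree Hypothesis, with unconditional algorithms in certain cases. Our theorem covers all finite monoids, assumes only ETH, and gives deterministic optimization algorithms. The boundary also differs: $\mathbb F_3^2\rtimes D_4$ lies on their tractable side and on our hard side.

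Several of our tools have earlier sources. The Ramsey argument for nilpotent programs and the exponential-length simulation of conjunctions come from the theory of programs over groups [8, 15]. Minimum-cost bases of partial solutions underlie the rank-based approach of [9]. Triangularizable monoids were characterized in [1], and factoring words by their sets of letters is standard in semigroup theory. The two-prime construction is due to Barrington, Beigel and Rudich [6]. ETH lower bounds from subexponential conjunctions appear in [17, 18, 22]. To our knowledge, the simultaneous exchange argument of Theorem 2, condition (T3), and the resulting classification are new.

## 7 Conclusion

Under ETH, we have determined which self-aligned families of finite-state architectures preserve the tractability of contrastive and sufficient explanations for FBDDs. The answer does not follow from the number of states, or from the cost of explaining the detector alone. Two architectures can each be harmless and still be hard in combination, because they count in different characteristics.

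## 8 Limitations and Future Work

The exponent of our algorithm depends on the type through a Ramsey number, so the general algorithm is not practical. The hardness in Theorem 4(2) uses two monitors, and we do not classify a single monitor over an arbitrary monoid. We also do not determine which of the cases in Theorem 4(2) and 4(3) are NP-hard. Finally, detectors whose number of states grows with $n$ are outside the classification, although Theorem 2 applies to any detector given as a union of cells.

# Appendix

Appendix A states the algebraic facts we use. Appendices B, C and D prove Theorems 2, 3 and 4. Appendix E proves Theorem 1 and verifies the examples.

## A Algebraic Background

All groups and monoids are finite. See [21] for (F1) and (F2), and [12] for (F3)–(F5).

**(F1)** Every element of a monoid has an idempotent power, and a product is a unit only if all its factors are units. A monoid $S$ has a least two-sided ideal $I$. For $a,b\in I$, we have $a\in Sba$ and $a\in abS$. For an idempotent $e\in I$, the monoid $eSe$ is a group.

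**(F2)** (Clifford–Munn–Ponizovskii.) Every simple module $V$ of a monoid $M$ over a field has an *apex*. This is an idempotent $e$ such that $aV=0$ exactly when $e\notin MaM$. The map $V\mapsto eV$ is a bijection between isomorphism classes of simple $M$-modules with apex $e$ and of simple $G_e$-modules.

**(F3)** A nilpotent group is the direct product of its Sylow subgroups. For a prime $r$, an $r$-group embeds in a group of upper unitriangular matrices over $\mathbb F_r$. A normal $p$-subgroup acts trivially on every simple module in characteristic $p$.

**(F4)** (Frobenius; Burnside.) If a group has no normal $p$-complement, then it has a $p$-subgroup $P$ and an element of order prime to $p$ that normalizes $P$ and acts nontrivially on the elementary abelian Frattini quotient $P/\Phi(P)$.

**(F5)** Minimal normal subgroups of a solvable group are elementary abelian, and distinct ones commute. A surjective homomorphism maps a minimal normal subgroup to a minimal normal subgroup or to the identity.

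Under (T1), we also have
$$S_e=\{a:e\in MaM\}.\tag{1}$$
Indeed, if $eae$ is a unit, then $e=(eae)^{-1}ae$. Conversely, $e\in S_e$, and (T1) makes $S_e$ closed under taking factors.

## B Optimization over a Cell

**Lemma 1.** *For all $\kappa,b,d$ there is a $C$ with the following property. For any $b$ integer polynomials $Q_j(z_1,\dots,z_C)$ of degree at most $d$, some nonzero $\mathbf z\in\{0,1\}^C$ satisfies $Q_j(\mathbf z)\equiv Q_j(\mathbf 0)\pmod\kappa$ for all $j$.*

*Proof.* We may take the polynomials to be multilinear. For $1\le s\le d$, color each $s$-subset of the variables by the $b$ coefficients of its monomial, modulo $\kappa$. For large enough $C$, Ramsey's theorem gives a set of $\ell=\kappa\cdot d!$ variables that is monochromatic for every $s$. Let $\mathbf z$ be its indicator vector. Modulo $\kappa$, each $Q_j(\mathbf z)-Q_j(\mathbf 0)$ is an integer combination of the numbers $\binom\ell s=\frac\ell s\binom{\ell-1}{s-1}$. All of them are divisible by $\kappa$. ∎

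**Proof of Theorem 2.** Take $C$ from Lemma 1 and put $D=2^C$. We may assume $t\ge1$.

*Preparing the diagram.* Remove unreachable nodes and merge the accepting leaves into one sink. For a node $v$, let $X_v$ be the set of features tested before $v$ on some path from the root. For the accepting sink, let $X_v$ contain all features. An edge $u\to v$ that tests feature $i$ satisfies $i\notin X_u$ and $X_u\cup\{i\}\subseteq X_v$. Insert into this edge a dummy test, with two parallel outgoing edges, for every feature of $X_v\setminus(X_u\cup\{i\})$.

Now all paths with the same endpoints read the same features, and distinct such paths give distinct assignments to them. Paths from the root to the accepting sink correspond to the inputs with $g(\mathbf y)=1$.

Give a path $\alpha$ the cost $\sum_i(2^nc_i+2^{i-1})\alpha_i$, summed over the features it reads. Costs are additive, and distinct paths with the same endpoints have distinct costs. A feasible input of least cost also minimizes $\sum_ic_iy_i$.

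*Basic paths.* Define
$$\sigma(\alpha)=\Big(\prod_{i\text{ read by }\alpha}\tau_{j,i}(\alpha_i)\Big)_{j\le t}\in K^t,\qquad \Psi(\alpha)=\sigma(\alpha)^{\otimes D}.$$
Call $\alpha$ *basic* if $\Psi(\alpha)$ is outside the span of the vectors $\Psi(\alpha')$ of the cheaper paths $\alpha'$ with the same endpoints. Empty paths are basic. For each pair of endpoints, the vectors of the basic paths are linearly independent, so there are at most $t^D$ such paths.

Appending an edge applies a fixed diagonal linear map to $\Psi$. Hence every extension of a nonbasic path is nonbasic.

We can therefore compute the basic paths from $u$ to each $v$, taking the nodes $v$ in topological order. Extend the basic paths from $u$ to the predecessors of $v$ by one edge, and sort the results by cost. Keep a path if its vector is outside the span of those already kept. This is correct because every nonempty basic path is a candidate, and the cheaper basic paths span the same space as all cheaper paths.

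*The exchange.* Let $\mathbf y^*$ be the cheapest feasible input. We claim that its path does not contain $C$ edge-disjoint nonbasic subpaths.

Suppose that $\alpha_1,\dots,\alpha_C$ are such subpaths. We choose cheaper paths $\alpha'_1,\dots,\alpha'_C$ with the same respective endpoints, maintaining this invariant: after step $j$, performing any subset of the first $j$ replacements gives an input with $T\ne0$. The invariant holds for $j=0$.

At step $j$, there are $2^{j-1}$ assignments to the features outside $\alpha_j$, one for each subset of the earlier replacements. For each of them, inserting a path $\alpha$ in place of $\alpha_j$ makes $T$ a linear form in $\sigma(\alpha)$. All these forms are nonzero at $\alpha_j$. Multiply them, repeating factors until there are exactly $D$. The product is a linear form in $\Psi(\alpha)$ that is nonzero at $\alpha_j$. Since $\alpha_j$ is nonbasic, it is also nonzero at some cheaper path $\alpha_j'$. Every factor is then nonzero at $\alpha'_j$, which proves the invariant.

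For $\mathbf z\in\{0,1\}^C$, let $\mathbf y^{\mathbf z}$ be the input obtained by performing the replacements selected by $\mathbf z$. Every such input satisfies $g=1$ and $T\ne0$. Each of its coordinates is a constant, some $z_j$, or some $1-z_j$. Thus the polynomials $P_j(\mathbf y^{\mathbf z})$ have degree at most $d$ in $\mathbf z$. Lemma 1 gives a nonzero $\mathbf z$ for which all the congruences still hold. Then $\mathbf y^{\mathbf z}$ is feasible and cheaper than $\mathbf y^*$, a contradiction.

*The algorithm.* Repeatedly remove the shortest nonbasic prefix from the path of $\mathbf y^*$. By the claim, this happens fewer than $C$ times. Each removed prefix is a basic path followed by one edge, and the final remainder is basic.

It therefore suffices to enumerate all concatenations of at most $2C$ basic paths and edges, and return the cheapest one that is feasible. Since $C$ and $D$ are constants, this takes polynomial time. ∎

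## C From Tame Monitors to Cells

Fix a $p$-tame monoid $M$. A subcube is a cell with $t=1$. The intersection of two cells is a cell: multiply their functions $T$ and combine their congruences. Thus unions of polynomially many cells are closed under polynomially many unions and boundedly many intersections. All constants below depend only on $M$.

**Lemma 2.** *For an idempotent $e$, an element $g\in G_e$, and a monitor $h$, the set $\{\mathbf y:e\,h(\mathbf y)\,e=g\}$ is a cell, computable in polynomial time.*

*Proof.* By (T2), $N_e\cap O_e$ is trivial. The equation therefore holds exactly when $h(\mathbf y)\in S_e$ and $\theta_e(h(\mathbf y))$ is congruent to $g$ modulo both subgroups.

*The class modulo $N_e$.* By (T1), $h(\mathbf y)\in S_e$ exactly when all emitted letters lie in $S_e$. In that case, the class of $\theta_e(h(\mathbf y))$ is the product of the images of the letters in the nilpotent group $G_e/N_e$. Assign the identity as the image of every letter outside $S_e$.

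Embed each Sylow subgroup of $G_e/N_e$ in unitriangular matrices, using (F3). The product takes the form $\prod_j(\mathrm{Id}+U_j(y_{i_j}))$, where each $U_j$ is strictly upper triangular and affine in its argument. Its entries are polynomials of degree less than the matrix dimension. Equality with the image of $g$ is thus a bounded system of bounded-degree congruences modulo primes at most $|M|$. After scaling, they all have modulus $\kappa=|M|!$.

*The class modulo $O_e$.* Define $\chi:M\to\overline{\mathbb F}_p$ by $\chi(a)=1$ if $a\in S_e$ and $\theta_e(a)\in gO_e$, and $\chi(a)=0$ otherwise. Let $W$ be the span of the functions $a\mapsto\chi(uav)$, for $u,v\in M$. It is a left $M$-module under $(m\cdot\varphi)(a)=\varphi(am)$. By (T3), for every idempotent $e'$, an element of $[G_{e'},G_{e'}]$ of order prime to $p$ acts on $W$ in the same way as $e'$.

We claim that every composition factor $V$ of $W$ has dimension one. Let $e'$ be its apex. By (T2), $G_{e'}$ has a normal Sylow $p$-subgroup, which contains $N_{e'}$. By (F2) and (F3), this subgroup acts trivially on the simple $G_{e'}$-module $e'V$.

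Let $a\in M$ act on $e'V$ as $\theta_{e'}(a)$ if $a\in S_{e'}$, and as zero otherwise. This defines an $M$-module, by (T1) and the definition of $N_{e'}$. The module is simple and, by (1), has apex $e'$. By (F2), it is isomorphic to $V$. In particular, $V=e'V$.

Every element of $[G_{e'},G_{e'}]$ is a product of two of its powers, one of $p$-power order and one of order prime to $p$. Both act trivially on $V$. Hence $V$ is a simple module of an abelian group over an algebraically closed field, and the claim follows.

Consequently, $M$ acts on $W$ by upper triangular matrices in a suitable basis. Since $\chi(m)=(m\cdot\chi)(1)$, the value $\chi(h(\mathbf y))$ is a fixed linear combination of entries of a product of $L$ such matrices, where $L$ is the length of $h$. All the coefficients involved lie in a fixed finite field $K$.

Expand each entry as a sum over nondecreasing sequences of indices. There are $(L+2)^{O(|M|)}$ such sequences. Each contributes a product of factors that depend on one feature each. Thus $T=\chi\circ h$ has the required form. The condition $T\ne0$ also enforces $h(\mathbf y)\in S_e$, so together with the congruences it defines the desired set. ∎

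**Proof of Theorem 3.** For $\Gamma\subseteq M$, let $Y(h,\Gamma,m)$ be the set of inputs on which $h$ emits only letters of $\Gamma$ and has value $m$. We show by induction on $|\Gamma|$ that this set can be written as a union of cells in polynomial time. The case $\Gamma=M$ is the theorem. For $\Gamma=\emptyset$, the set is either empty or the whole cube.

Let $\Gamma\ne\emptyset$ and $\mu=|M|$. Let $S$ be the submonoid generated by $\Gamma$, let $I$ be its least ideal, and fix an idempotent $e\in I$. Call a word over $\Gamma$ *full* if it contains every letter of $\Gamma$. We need two observations.

*(a) A concatenation of $\mu$ full words has its value in $I$.* Two of its $\mu+1$ prefixes that end at a boundary have the same value $s$. Thus $sz=s$, where $z$ is the value of a full word. Let $e'$ be the idempotent power of $z$, so that $se'=s$. Every letter of $\Gamma$ is a factor of $e'$, so (T1) gives $S\subseteq S_{e'}$. In particular, $e'ee'$ is a unit of $e'Me'$, and some power of it equals $e'$. Hence $e'\in I$. It follows that $s\in I$, and so the whole product lies in $I$.

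*(b) For $a,b\in I$, the map $z\mapsto eze$ is injective on $aSb$.* By (F1), $a=sea$ and $b=bes'$ for some $s,s'\in S$. Every $z\in aSb$ then equals $s(eze)s'$.

Call a word *thin* if it is a concatenation of at most $4\mu$ pieces, each a single letter of $\Gamma$ or a word over a proper subset of $\Gamma$. Consider the inputs on which a given interval of instructions emits a thin word with a given value. They form a union of polynomially many cells. To obtain it, enumerate the cut positions and the alphabet and value of each piece, and apply the induction hypothesis.

Now take any word $w$ over $\Gamma$, and repeatedly remove its shortest full prefix. Each removed factor is a word over a proper subset of $\Gamma$ followed by one letter. If fewer than $2\mu$ factors are removed, then $w$ is thin.

Otherwise, let $w_1$ consist of the first $\mu$ factors. The rest of $w$ contains $\mu$ disjoint full factors, so we can remove $\mu$ shortest full suffixes from it. Let $w_3$ be their concatenation. Then $w=w_1w_2w_3$, where $w_1$ and $w_3$ are thin and, by (a), have values in $I$.

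It follows that $Y(h,\Gamma,m)$ is the union of the following sets:

- The set of inputs on which $h$ emits a thin word with value $m$.
- For each disjoint prefix and suffix of $h$, and all $a,b\in I$ with $m\in aSb$, the set of inputs on which all letters lie in $\Gamma$, the prefix emits a thin word with value $a$, the suffix emits a thin word with value $b$, and $e\,h(\mathbf y)\,e=eme$.

The factorization above shows that these sets cover $Y(h,\Gamma,m)$, and (b) shows that they are contained in it. In the second item, the condition on the letters defines a subcube or the empty set. The last equation defines a cell by Lemma 2, since $eme\in G_e$ by (F1).

The induction has depth at most $\mu$. Each level uses polynomially many unions and boundedly many intersections, so the parameters stay bounded and the total time is polynomial. ∎

## D Hardness Proofs

A *program* over $M$ has variables $\xi_1,\xi_2,\dots$ with explicitly listed finite domains. Each instruction names one variable and a map from its domain to $M$. The value of the program is the product of the emitted letters. A *test* is a Boolean function of one variable. For a test $t$, we write $a^t$ for the instruction that emits $a$ if $t=1$, and $1$ otherwise.

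**Lemma 3.** *Given programs over $M_1,\dots,M_c$ on common variables and a nonempty set $F\subseteq\prod_iM_i$, one can construct in polynomial time an OBDD $f$, a single-pass detector $\pi$ of type $(M_1,\dots,M_c)$, and an input $\mathbf x$ with $\pi(\mathbf x)=1$. The aligned counterfactuals are in bijection with the assignments whose tuple of program values lies in $F$.*

*Proof.* By adding trivial instructions, assume that every variable occurs. For each instruction $\iota$ and each value $a$ of its variable, create a feature $y_{\iota,a}$, and order these features by instruction. If $y_{\iota,a}=1$, the monitor of the program containing $\iota$ emits $\iota(a)$. All other letters emitted at this feature are $1$. Add a feature $y_0$, at which the monitors emit a fixed tuple of $F$ if $y_0=1$, and identities otherwise.

Let $f$ accept when $y_0=0$ and, for each variable, there is a value $a$ such that $y_{\iota,a'}=[a'=a]$ for all its instructions $\iota$ and all values $a'$. An OBDD of polynomial size checks this by reading the features grouped by variable and remembering $a$.

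The accepted inputs encode the assignments, and on them the monitors compute the program values. Let $\mathbf x$ have $x_0=1$ and all other features zero. Then $\pi(\mathbf x)=1$ and $f(\mathbf x)=0$. ∎

An assignment with values in $F$ thus exists exactly when MCR with $k=n$ has answer yes, and exactly when CSR with $S=\emptyset$ has answer no. It remains to express 3-colorability by programs. We assume that the graph has $m$ edges and no isolated vertices.

**Proof of Theorem 4(1).** Membership in NP and coNP is immediate. Let $e,a,b$ violate (T1), and consider the table $[uv\in S_e]$ for $u\in\{1,a\}$ and $v\in\{1,b\}$. Its entry at $(1,1)$ is true. The violation means that one diagonal is entirely true while some other entry is false. After relabeling, we have elements with
$$a_0b_0\in S_e,\qquad a_1b_1\in S_e,\qquad a_1b_0\notin S_e.$$
For tests $s$ and $t$, (F1) shows that $(ea_sb_te)(ea_tb_se)$ lies in $G_e$ exactly when $s=t$. A product of such expressions lies in $G_e$ exactly when all the equalities hold.

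Use one variable for each vertex, ranging over the three colors, and one for each edge, ranging over the six proper colorings of its endpoints. Agreement between an edge and an endpoint is expressed by three equalities between tests. Apply Lemma 3 with $F=G_e$. ∎

For the remaining cases, a *section* of $M$ is a quotient $G/H$ of a group $G\subseteq M$. A program *computes in* $G/H$ if its value always lies in $G$, and that value is read modulo $H$. We write abelian sections additively, so concatenating programs adds their values.

**Lemma 4.** *Let $V$ be an elementary abelian $p$-section of $M$, let $r$ be prime to $p$, and let $\varphi:\mathbb Z_r\to V$ be nonconstant. There is a nonzero $\delta\in V$ with the following property. Let $t_1,\dots,t_\ell$ be Boolean functions of the variables, and suppose that every $\varphi(j+\sum_i\lambda_it_i)$, with $j,\lambda_i\in\mathbb Z_r$, has a program of length at most $L$. Then $(t_1\vee\dots\vee t_\ell)\,\delta$ has a program of length $O(r^\ell L)$.*

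*Proof.* Multiplication by $r$ is injective on $V$, and $\varphi$ is nonconstant. Hence some $j_0$ makes $\delta=\sum_{j}\varphi(j)-r\varphi(j_0)$ nonzero. If some $t_i=1$, then $\sum_i\lambda_it_i$ takes each value in $\mathbb Z_r$ equally often as $\lambda$ varies. Therefore
$$\sum_{\lambda\in\mathbb Z_r^\ell}\varphi\Big(j_0+\sum_i\lambda_it_i\Big)=r^\ell\varphi(j_0)+r^{\ell-1}(t_1\vee\dots\vee t_\ell)\,\delta .$$
Subtract the constant, and repeat the program fewer than $p$ times to cancel the factor $r^{\ell-1}$. ∎

**Lemma 5.** *Suppose that $M$ satisfies (T1) and that $p$ divides $|N_e|$. Then some abelian section of $M$ contains an element $\delta$ of order $p$ such that, for any $\ell$ tests, $(t_1\wedge\dots\wedge t_\ell)\,\delta$ has a program of length $2^{O(\ell)}$.*

*Proof.* By De Morgan's law, it suffices to compute disjunctions.

Suppose first that $G_e$ has no normal $p$-complement. By (F4), an element $g$ of order $r$ prime to $p$ acts nontrivially on some section $V=P/\Phi(P)$. Choose $v\in P$ whose class is moved, and put $\varphi(j)=g^{-j}vg^j\,\Phi(P)$. Its value at $j+\sum_i\lambda_it_i$ has a program of length $O(\ell)$, so Lemma 4 applies.

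Now suppose that $G_e$ has a normal $p$-complement $O$. The quotient $G_e/O$ is a $p$-group, hence nilpotent, and $N_e\not\subseteq O$. So $\theta_e$ is not a homomorphism modulo $O$. Choose $a,b\in S_e$ with
$$\delta=\theta_e(a)^{-1}\theta_e(ab)\theta_e(b)^{-1}\notin O .$$
The order of $\delta$ is divisible by $p$. Put $a'=\theta_e(a)^{-1}a$ and $b'=b\,\theta_e(b)^{-1}$. Then
$$ea'=a',\qquad a'e=e,\qquad eb'=e,\qquad a'b'=\delta .$$
In particular, $a'a'=a'ea'=a'$. The program $e\,(a')^{t_1}\cdots(a')^{t_\ell}\,b'$ therefore has value $e$ if all tests fail, and $\delta$ otherwise. Use the section $\langle\delta\rangle/\langle\delta^p\rangle$. ∎

**Proof of Theorem 4(2).** Use one three-valued variable for each vertex, and let $\nu$ be the number of monochromatic edges. Let $D_p$ be the least power of $p$ exceeding $\sqrt m$. In $\mathbb F_p$,
$$\sum_{j<D_p}(-1)^j\binom\nu j=[\,D_p\text{ divides }\nu\,].\tag{2}$$
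To see this, note that the left side is the coefficient of $X^{D_p-1}$ in the power series $(1-X)^{\nu-1}$. Since $(1-X)^{D_p}\equiv1\pmod{X^{D_p}}$, the exponent may be reduced modulo $D_p$. The coefficient vanishes unless the reduced exponent is $D_p-1$, and in that case it is $(-1)^{D_p-1}=1$.

The number $\binom\nu j$ is a sum of at most $(3m)^j$ conjunctions of $2j$ tests, one for each choice of $j$ edges and a color for each of them. Lemma 5 and (2) thus give a program over $M_1$, of length $2^{O(\sqrt m\log m)}$, whose value tells whether $D_p$ divides $\nu$. Construct the corresponding program over $M_2$ for $q$.

The numbers $D_p$ and $D_q$ are coprime, and $D_pD_q>m$. Hence both divide $\nu$ exactly when $\nu=0$. Apply Lemma 3. ∎

**Proof of Theorem 4(3).** Let $e,e',\gamma,u,v$ violate (T3), and let $r$ be the order of $\gamma$. Put $\bar G=G_e/O_e$. The function
$$\psi:\mathbb Z_r\to\bar G,\qquad\psi(j)=\theta_e(u\gamma^jv)\,O_e,$$
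with $\gamma^0=e'$, is nonconstant.

*Moving to a $p$-section.* By (T2), $\bar G$ is solvable. It has no nontrivial normal subgroup of order prime to $p$. By (F5), its minimal normal subgroups therefore generate an elementary abelian $p$-group $V$.

Let $E$ be the group of functions $\mathbb Z_r\to\bar G$ generated, under pointwise multiplication, by $\psi$ and the constants. The functions that map $0$ to the identity form a nontrivial normal subgroup of $E$. Choose a minimal normal subgroup of $E$ inside it, and a nonidentity element $\varphi$ of that subgroup. Then $\varphi$ is nonconstant.

Every evaluation map $E\to\bar G$ is surjective, so (F5) shows that $\varphi$ takes its values in $V$. Moreover, $\varphi$ is a fixed product of copies of $\psi$ and constants.

*Quadratic exponents.* Write $\gamma=\prod_i\alpha_i^{-1}\beta_i^{-1}\alpha_i\beta_i$ with $\alpha_i,\beta_i\in G_{e'}$. For tests $s$ and $t$,
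$$e'\prod_i(\alpha_i^{-1})^s(\beta_i^{-1})^t\alpha_i^s\beta_i^t=\gamma^{st}.$$
Let $Q$ be a constant plus a $\mathbb Z_r$-linear combination of $L\ge1$ products of two tests. Then $\gamma^Q$ has a program of length $O(L)$, and hence so do $\psi(Q)$ and $\varphi(Q)$.

*The reduction.* Split the vertices into $\lceil m^{1/3}\rceil$ blocks of size $O(m^{2/3})$. Let $\xi_i$ range over all colorings of block $i$. For $i\le j$, let $t_{ij}\in\{0,1\}$ indicate that some edge between blocks $i$ and $j$ is monochromatic. Then
$$t_{ij}=\sum_{(a,a')}[\xi_i=a]\,[\xi_j=a'],$$
where the sum runs over the pairs of colorings that create such an edge, with $a=a'$ when $i=j$. This sum has $2^{O(m^{2/3})}$ terms.

There are $O(m^{2/3})$ functions $t_{ij}$. By the previous step and Lemma 4, $(\bigvee_{i\le j}t_{ij})\,\delta$ has a program of length $2^{O(m^{2/3})}$, constructible within the same bound. Its value in $V$ is zero exactly on the proper colorings. Apply Lemma 3. ∎

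## E The Dichotomy and Its Instantiations

**Proof of Theorem 1.** Suppose that all members of $\mathcal M$ are $p$-tame, and fix a type. Take a common extension of the fields given by Theorem 3 and a common multiple of the moduli. For each tuple in $F$, intersect the corresponding $c$ unions of cells. This writes $\pi^{-1}(1)$ as a union of polynomially many cells.

Let $g$ be the FBDD for $[f(\mathbf y)\ne f(\mathbf x)]$. Applying Theorem 2 to every cell, with $c_i=1-2x_i$, finds a closest aligned counterfactual and solves MCR. Intersecting the cells with the subcube $\mathbf y_S=\mathbf x_S$ solves CSR. Sufficiency is monotone in $S$, so deleting features greedily gives a subset-minimal sufficient reason. MSR is in NP because CSR is in PTIME, and it is NP-hard already for $\pi\equiv1$ [4].

Suppose instead that no prime works. If some member violates (T1), use Theorem 4(1). If all members satisfy (T1) and two distinct primes divide orders of groups $N_e$ in members of $\mathcal M$, use Theorem 4(2). Otherwise, some prime $p$ satisfies (T2) for all members. Some member then violates (T3) for $p$, and Theorem 4(3) applies.

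In each case, 3-colorability reduces to a query of size $N\le2^{O(m^{2/3})}$ with at most two monitors. An algorithm with running time $N^{o(\sqrt{\log N})}$ would decide it in time $2^{o(m)}$. ∎

**Commutative monoids and decision lists.** In a commutative monoid, $\theta_e$ is a homomorphism on all of $M$ and $G_e$ is abelian, so all three conditions hold. Decision lists are monitors over $\{1,a,b\}$, where $az=a$ and $bz=b$ for all $z$. Here $S_1=\{1\}$, $S_a=S_b=M$, and all the groups are trivial.

**Groups.** For a group $G$, (T1) holds and $N_1$ is the last term of the lower central series. Condition (T3) says that the elements of $[G,G]$ of order prime to $p$ lie in $O_1$. Nilpotent groups are therefore $p$-tame for every $p$.

For $\mathrm{Sym}_3$ and $\mathrm{Alt}_4$, the group $N_1$ is the commutator subgroup, of order 3 and 4 respectively. For $\mathrm{Sym}_3\times D_4$ and $p=3$, we have $|N_1|=3$ and $O_1=D_4$, so (T3) holds. For $\mathrm{Sym}_4$ and $\mathrm{Sym}_3\times\mathrm{Alt}_4$, we have $|N_1|=12$.

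In $\mathbb F_3^2\rtimes D_4$, the group $D_4$ acts by signed permutation matrices. Here $N_1=\mathbb F_3^2$, which forces $p=3$. The group $O_1$ is trivial, while $-\mathrm{Id}$ is a commutator of order two. So (T3) fails.

**The running example.** Let $a$ denote an alarm and $b$ a reset. For the separation rule, $b$ is idempotent, $bab=b$, and $aa$ rejects from every state. Thus $a\in S_b$ but $aa\notin S_b$, which violates (T1).

The monoid $B_\ell$ acts on $\{0,1\}\times\mathbb Z_\ell$ by $a:(s,c)\mapsto(1,c)$ and $b:(s,c)\mapsto(0,c+s)$. We have $S_1=\{1\}$. For every other idempotent $e$, we have $eB_\ell e=G_e\cong\mathbb Z_\ell$. Hence (T1) and (T3) hold. The element $\theta_b(a)=\theta_b(aa)$ generates $G_b$, so $N_b=G_b$. Therefore $B_\ell$ is $p$-tame exactly when $\ell$ is a power of $p$.

**Counting.** By Lemma 5, programs over $B_2$ of polynomial length compute all cubic polynomials over $\mathbb F_2$. Counting the zeros of such polynomials is #P-hard [13], and Lemma 3 preserves the number of solutions. Counting aligned counterfactuals is therefore #P-hard for type $(B_2)$.
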